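# A short proof of the trade-off between global and local risks

Claude

*Autonomous unpublished manuscript*

Cai, Low and Zhao showed that an estimator which attains the global minimax rate at one interior function of a Besov ball must lose a logarithmic factor in maximum pointwise risk at most points, whenever the global and local minimax rates differ. A short, self-contained proof of their theorem is given. It rests on a finite-sample inequality which is linear in the two risks, obtained by adding two losses on a half-space of Gaussian measure one half. No moment or tail estimate for a likelihood ratio is needed, and one argument covers all power losses. The inequality also gives a slightly stronger form of their lower bound on the global risk of locally rate-optimal estimators.

*Keywords:* Besov class; loss adaptation; pointwise risk; superefficiency; two-point bound; white noise model

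## 1. Introduction

An estimator of a function can be judged by its integrated error or by its error at each point. Over many Besov balls the two criteria have different minimax rates, and it is natural to ask whether one estimator can attain both.

Cai, Low and Zhao (2007) proved that it cannot. Global optimality, even at a single function, inflates the maximum pointwise risk by a power of $\log n$, uniformly outside a set of arbitrarily small measure. They also showed that a wavelet estimator attains this bound. The penalty is of the same kind as the price of pointwise adaptation to unknown smoothness; see Lepski (1990), Brown and Low (1996), Tsybakov (1998) and Cai (2003).

Their proof uses an $\ell^r$ extension of the constrained risk inequality of Brown and Low (1996). It is written out for $r>1$, since absolute error requires a second inequality. They note that the testing arguments of Lepski and Tsybakov offer another route. A third is provided by the constrained risk inequality for general losses of Duchi and Ruan (2018).

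Like these arguments, the proof below compares a function with a perturbation of it by one bump. The simplification comes from bounding a weighted sum of the two risks, instead of constraining one and solving for the other. The sum can be bounded using only the symmetry of the normal distribution. Because the bound is linear, the global risk then enters as the integral of a remainder term, and the theorem amounts to the fact that this remainder tends to zero in $L^1$.

Section 2 states the theorem, and Section 3 gives its counterpart for locally optimal estimators. The inequality is proved in Section 4, where it is also compared with earlier work. Section 5 deduces the two theorems. The only result used beyond elementary analysis is the formula for the Gaussian likelihood ratio.

## 2. The pointwise cost of global optimality

We observe
$$
dY(t)=f(t)\,dt+n^{-1/2}\,dW(t),\qquad 0\le t\le 1, \tag{1}
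$$
where $W$ is a standard Brownian motion. Write $P_f$ for the law of $Y$, $\mathrm E_f$ for the corresponding expectation, and $m$ for Lebesgue measure. An estimator $\hat f_n(x)$ is a jointly measurable function of $Y$ and $x$.

Throughout, $0<p,q\le\infty$, $\alpha>1/p$ and $0<r<\infty$. Put
$$
\nu=\alpha-\frac1p,\qquad l=\frac{r\nu}{1+2\nu}.
$$
Fix an integer $K>\alpha$, and let $\Delta_s^Kf(t)=\sum_{k=0}^K(-1)^k\binom Kk f(t+ks)$ be the usual $K$th difference. The Besov norm is
$$
\|f\|_B=\|f\|_{L^p[0,1]}+\Big\|\,s^{-\alpha}\|\Delta_s^Kf\|_{L^p[0,1-Ks]}\Big\|_{L^q((0,1),\,ds/s)},
$$
where the inner norm is zero if $Ks\ge1$. The ball $B^\alpha_{p,q}(M)$ consists of the functions with $\|f\|_B\le M$, each taken in its continuous version.

With $\tau=\min(1,p,q)$,
$$
\|f+u\|_B^\tau\le\|f\|_B^\tau+\|u\|_B^\tau. \tag{2}
$$
For $p,q\ge1$ this is the triangle inequality. In general it follows from $|y+z|^\tau\le|y|^\tau+|z|^\tau$ and Minkowski's inequality with the exponents $p/\tau$, $q/\tau$ and $1/\tau$.

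Let $M'<M$ and $f_0\in B^\alpha_{p,q}(M')$. The two quantities to be compared are the maximum pointwise risk and the pointwise risk at $f_0$:
$$
S_n(x)=\sup_{f\in B^\alpha_{p,q}(M)}\mathrm E_f|\hat f_n(x)-f(x)|^r,\qquad
R_n(x)=\mathrm E_{f_0}|\hat f_n(x)-f_0(x)|^r .
$$
By Tonelli's theorem, the global risk at $f_0$ is
$$
\mathrm E_{f_0}\|\hat f_n-f_0\|_r^r=\int_0^1R_n(x)\,dx. \tag{3}
$$

For $r\ge1$, the benchmarks in Cai, Low and Zhao (2007) are the local minimax rate $n^l$ and the global minimax rate
$$
A(n)=\begin{cases}
n^{r\alpha/(1+2\alpha)}, & r<p(1+2\alpha),\\[2pt]
(n/\log n)^{(1+r\nu)/(1+2\nu)}(\log n)^{-(r/2-p/q)_+}, & r=p(1+2\alpha),\\[2pt]
(n/\log n)^{(1+r\nu)/(1+2\nu)}, & r>p(1+2\alpha).
\end{cases}
$$
We do not use their minimax property. We need only note that when $p<\infty$ we have $\alpha>\nu$, so the power of $n$ in each line exceeds $l$. There is then a $\rho>l$ such that $A(n)\ge n^\rho$ for all large $n$.

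**Theorem 1 (Cai, Low and Zhao).** *Let $f_0\in B^\alpha_{p,q}(M')$ with $M'<M$. Suppose that $p<\infty$ and*
$$
\limsup_{n\to\infty}A(n)\,\mathrm E_{f_0}\|\hat f_n-f_0\|_r^r<\infty,
$$
*or, more generally, that*
$$
\limsup_{n\to\infty}n^\rho\,\mathrm E_{f_0}\|\hat f_n-f_0\|_r^r<\infty\quad\text{for some }\rho>l. \tag{4}
$$
*Then for every measurable $\Omega\subseteq(0,1)$ and every $0<\epsilon<m(\Omega)$ there is a measurable $\Omega_0\subseteq\Omega$ with $m(\Omega_0)\ge m(\Omega)-\epsilon$ and*
$$
\limsup_{n\to\infty}\Big(\frac n{\log n}\Big)^{l}\inf_{x\in\Omega_0}S_n(x)>0. \tag{5}
$$
*In particular, (5) holds for some $\Omega_0\subseteq(0,1)$ of measure at least $1-\epsilon$.*

**Remark.** This is their Theorem 1, together with the extension to (4) noted after their Corollary 1. The range $0<r<1$, which they do not consider, needs no extra work.

## 3. The global cost of pointwise optimality

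The trade-off can also be read in the other direction. Let
$$
\Lambda=\Big\{x\in(0,1):\ \limsup_{n\to\infty}n^lS_n(x)<\infty\Big\}
$$
be the set of points at which the estimator attains the local rate.

**Theorem 2.** *If $\Lambda$ is not a Lebesgue null set, then every $f_0$ with $\|f_0\|_B<M$ satisfies*
$$
\liminf_{n\to\infty}n^l\,\mathrm E_{f_0}\|\hat f_n-f_0\|_r^r>0. \tag{6}
$$

Theorem 3 of Cai, Low and Zhao (2007) concludes that the global risk multiplied by $n^\rho$ tends to infinity for every $\rho>l$. The bound (6) implies this and reaches the endpoint $\rho=l$. Since (6) is incompatible with (4), it also gives their Corollary 1: under the hypotheses of Theorem 1, the set $\Lambda$ is null.

## 4. An additive risk inequality

Both theorems follow from the next inequality. Theorem 1 takes $\lambda$ proportional to $\log n$, and Theorem 2 takes $\lambda$ independent of $n$.

**Theorem 3.** *There is a constant $c>0$, depending only on $\alpha,p,q,K,r,M$ and $M'$, such that for every estimator, every $f_0\in B^\alpha_{p,q}(M')$, every $x\in[0,1]$ and every $0<\lambda\le n$,*
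$$
S_n(x)+e^{\lambda}R_n(x)\ \ge\ c\,(\lambda/n)^{l}. \tag{7}
$$

**Proof.** Fix a smooth $\psi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\psi(0)=1$. For a constant $a\in(0,1]$ to be chosen, set
$$
h=(\lambda/n)^{1/(1+2\nu)}\le1,\qquad u(t)=ah^\nu\psi\Big(\frac{t-x}h\Big),\qquad f_1=f_0+u .
$$
Then $u(x)=ah^\nu$ and $\frac n2\|u\|_2^2\le nh^{1+2\nu}=\lambda$.

We first choose $a$ so that $f_1$ lies in the ball. The function $w(s)=s^{-\alpha}\|\Delta_s^K\psi\|_{L^p(\mathbb R)}$ is $O(s^{K-\alpha})$ for $s\le1$ and $O(s^{-\alpha})$ for $s\ge1$, so it belongs to $L^q((0,\infty),ds/s)$. Since $\nu+1/p=\alpha$, a change of variable gives
$$
\|u\|_{L^p(\mathbb R)}=ah^\alpha\|\psi\|_{L^p(\mathbb R)},\qquad s^{-\alpha}\|\Delta_s^Ku\|_{L^p(\mathbb R)}=a\,w(s/h).
$$
The measure $ds/s$ is invariant under dilation, so $\|u\|_B\le Ca$ with $C$ independent of $x$ and $h$. Fix $a$ so small that $(M')^\tau+(Ca)^\tau\le M^\tau$. By (2), $f_1\in B^\alpha_{p,q}(M)$.

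Now let $Y$ follow (1) with $f=f_1$. By the formula of Cameron and Martin (1944),
$$
\frac{dP_{f_0}}{dP_{f_1}}(Y)=\exp\Big(-\sqrt n\int_0^1u\,dW-\frac n2\|u\|_2^2\Big).
$$
This ratio is at least $e^{-\lambda}$ on the event $H=\{\int_0^1u\,dW\le0\}$, which has probability $1/2$ by symmetry. Hence
$$
S_n(x)+e^\lambda R_n(x)\ \ge\ \mathrm E_{f_1}\Big[\big(|\hat f_n(x)-f_1(x)|^r+|\hat f_n(x)-f_0(x)|^r\big)\mathbf 1_H\Big]\ \ge\ \frac12\Big(\frac{ah^\nu}2\Big)^r, \tag{8}
$$
because every real number is at distance at least $u(x)/2$ from one of $f_0(x)$ and $f_1(x)$. Since $h^{r\nu}=(\lambda/n)^l$, this is (7) with $c=\frac12(a/2)^r$. ∎

### 4.1. Discussion

The ingredients of this proof are classical. Two-point bounds on a sum of risks go back at least to Le Cam (1973). The rescaled bump is the standard one; see Donoho and Low (1992) and Cai, Low and Zhao (2007). Restriction to an event on which the likelihood ratio is bounded is the device behind the lower bounds of Lepski (1990) and Tsybakov (1998), and it also appears in Proposition 2 of Cai, Low and Zhao (2007). These are the closest precedents for (8). An asymptotic form of the trade-off (7), for Hölder classes and squared error, is contained in Theorem 1 of Cai and Low (2005).

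The contribution here is to combine these ingredients so that the intermediate steps of the earlier routes are no longer needed.

The published proof passes to a sufficient statistic, computes the moment of order $r/(r-1)$ of the likelihood ratio, and tunes the bump to that moment. It then invokes the constrained risk inequality, which bounds the bias by Hölder's inequality and the risk by Jensen's. At $r=1$ the required norm of the likelihood ratio is infinite, which forces a separate case. The inequality of Duchi and Ruan (2018) removes the case distinction. It still requires the second moment of the likelihood ratio, and is proved by applying the Cauchy–Schwarz inequality to the square root of each loss. A testing argument converts the estimator into a test, controls a tail probability of the likelihood ratio, and converts error probabilities back into risks.

Each of these chains is replaced by the single display (8). Cutting the likelihood ratio at its median leaves nothing to estimate, and adding the losses before taking expectations leaves nothing to convert. Neither the bump nor the event $H$ depends on the loss. Indeed, (8) holds for any non-decreasing loss $L\ge0$ of the absolute error, with $\frac12L(ah^\nu/2)$ on the right. The argument does not seek the best constant $c$, which plays no part in Theorem 1.

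## 5. Proof of Theorems 1 and 2

**Proof of Theorem 1.** Fix $0<\gamma<\rho-l$ and put $D_n=n^{l+\gamma}R_n$. For all large $n$ we have $\log n\ge1$ and $\gamma\log n\le n$, so (7) with $\lambda=\gamma\log n$ gives
$$
\Big(\frac n{\log n}\Big)^lS_n(x)\ \ge\ c\gamma^l-D_n(x)\qquad\text{for all }x\in[0,1]. \tag{9}
$$
By (3) and (4), $\int_0^1D_n\to0$. It remains to use F. Riesz's observation that a subsequence then tends to zero uniformly outside a set of measure at most $\epsilon$. Explicitly, choose $n_1<n_2<\cdots$ with $\int_0^1D_{n_k}\le\epsilon4^{-k}$, and let
$$
\Omega_0=\{x\in\Omega:\ D_{n_k}(x)\le2^{-k}\text{ for all }k\ge1\}.
$$
Markov's inequality gives $m(\Omega\setminus\Omega_0)\le\sum_{k\ge1}\epsilon2^{-k}=\epsilon$. By (9) along $n_k$, the left-hand side of (5) is at least $c\gamma^l>0$. ∎

**Proof of Theorem 2.** Take $M'=\|f_0\|_B$. Given $x\in\Lambda$, choose $\lambda>0$, independent of $n$, with $c\lambda^l\ge1+\limsup_n n^lS_n(x)$. Multiplying (7) by $n^l$, for $n\ge\lambda$, gives
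$$
\liminf_{n\to\infty}n^lR_n(x)\ge e^{-\lambda}>0.
$$
This recovers the known fact that a pointwise rate-optimal estimator cannot be superefficient (Brown and Low 1996; Cai 2003). The non-negative measurable function $\liminf_n n^lR_n$ is thus positive on a set which is not null, so its integral is positive. Fatou's lemma and (3) now give (6). ∎
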